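\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Ultracontractivity and global contraction of the Sinkhorn flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Sinkhorn algorithm for entropic optimal transport contracts Hilbert's projective metric, but the classical rate is exponentially small in $1/\varepsilon$, where $\varepsilon$ is the regularization.
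Srinivasan and Slotine recently described its continuous-time version as a nonlocal diffusion and gave conditional criteria for contraction in terms of a Dirichlet form.
Here, we show that this form satisfies a Sobolev inequality of dimension $2d$ with constant $O(1/\varepsilon)$, uniformly along every trajectory.
It suffices that one marginal has a density bounded above and below on a connected Lipschitz domain or closed manifold of dimension $d$, and that the cost has two bounded derivatives in that variable.
The other marginal is arbitrary, and no convexity is assumed.
We deduce a pointwise heat-kernel bound for the Sinkhorn marginals and our main result: the algorithm and the flow halve the Hilbert distance between two trajectories in time $O(1/\varepsilon)$.
Both the order in $\varepsilon$ and the dimension $2d$ are optimal.
The estimates survive at zero temperature, where they show that Kantorovich potentials are Lipschitz in the uniform norm under reweighting of the marginals.
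\end{abstract}

\maketitle

\section{Introduction}

A basic question about a dissipative system is how long it takes to forget its initial condition.
For diffusion in a rough medium, the work of De Giorgi and Nash \cite{degiorgi,nash} shows that a Sobolev inequality decides the matter: it turns the dissipation of energy, which is an averaged statement, into pointwise bounds.
We ask the same question of the dynamics that solves Schr\"odinger's problem of finding the most likely evolution of a gas between two observed distributions $\mu$ and $\nu$.
In static form, this is the \textit{entropic optimal transport problem} at temperature $\varepsilon$,
\begin{align}
\label{eq:eot}
\min_{\pi\in\Pi(\mu,\nu)}\E_\pi[c]+\varepsilon H(\pi|\mu\otimes\nu),
\end{align}
where $\Pi(\mu,\nu)$ is the set of couplings and $H$ is the relative entropy.
It is solved in practice by the \textit{Sinkhorn algorithm} \cite{cuturi,nutz}, which repeatedly adjusts a scaling $e^{h(y)}$ of the Gibbs kernel $e^{-c(x,y)/\varepsilon}$.

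The classical answer comes from Birkhoff's theorem \cite{birkhoff,franklin,cgp}.
Each iteration multiplies \textit{Hilbert's projective distance}
\begin{align}
\osc(h-h')=\sup(h-h')-\inf(h-h')
\end{align}
between two scalings by at most $1-e^{-O(1/\varepsilon)}$; see \cite{eckstein} for unbounded costs.
This is contraction in the sense of \cite{lohmiller}.
It compares any two trajectories, and so it also controls the accumulation of errors and the dependence on data.
Its weakness is the rate.
The uniform stability estimates of \cite{carlier,ddd} likewise have constants exponential in $1/\varepsilon$.

Much better rates are now known for convergence to equilibrium.
Chizat, Delalande and Va\v{s}kevi\v{c}ius \cite{cdv} proved that the dual gap decays at a rate of order $\varepsilon^2$ when the cost is semiconcave and $\mu$ is bounded above and below on a convex body.
Their rate improves to order $\varepsilon$ asymptotically, and also for log-concave $\mu$ with bilinear cost.
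Chiarini, Conforti, Greco and Tamanini \cite{ccgt} obtained polynomial rates in entropy in many unbounded and Riemannian settings, of order $\varepsilon$ under convexity assumptions; see also \cite{delmoral,dmj}.
For smooth densities on the torus, Berman \cite{berman} obtained uniform estimates by comparison with a parabolic Monge--Amp\`ere equation.
These results do not bound the Lipschitz constant of the iteration in Hilbert's metric, for which we know of no published improvement on the exponential order.

A different route was proposed by Srinivasan and Slotine \cite{ss}.
They showed that the continuous-time \textit{Sinkhorn flow} \cite{karimi} is a nonlocal diffusion, with a Dirichlet form $\cE_\pi$ that depends on the current coupling $\pi$, and they gave criteria for it to be contracting.
Two obstacles leave these criteria conditional.
First, the Poincar\'e constant of $\cE_\pi$ is not controlled in $\varepsilon$ or along the flow; both questions are posed in their discussion.
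Second, the reversible measure of the diffusion moves with time, which produces cubic terms whose sign has to be assumed.

In this work we remove both obstacles and carry out the De Giorgi--Nash program for this diffusion.
Suppose that $\mu$ is bounded above and below on a connected Lipschitz domain in $\R^d$, that $c$ is bounded together with two derivatives in $x$, and that $\varepsilon\le1$.
We prove that, for \textit{every} target $\nu$ and all initial conditions, the Sinkhorn iterates $h_n,h_n'$ and the free marginal $\rho_n$ of the first satisfy
\begin{align}
\label{eq:intro_ultra}
\norm{\frac{d\nu}{d\rho_n}-1}_\infty&\le \frac{C}{(\varepsilon n)^d}\,e^{-\kappa\varepsilon n}\norm{\rho_0-\nu}_{\rm TV},\\
\label{eq:intro_contraction}
\osc(h_n-h_n')&\le Ce^{-\kappa\varepsilon n}\osc(h_0-h_0').
\end{align}
The constants $C,\kappa>0$ do not depend on $\varepsilon$ or $\nu$.
The contraction time is therefore $O(1/\varepsilon)$ in place of $e^{O(1/\varepsilon)}$, with no logarithmic loss.
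For the quadratic cost this order is optimal for every target other than a point mass.
The density of $\mu$ may be discontinuous, its support need not be convex, and the cost need not satisfy a twist or curvature condition.

The results are arranged in three parts.
The first proves a Sobolev inequality for $\cE_\pi$ which holds for all right marginals at once.
The second derives \eqref{eq:intro_ultra}, and shows that each trajectory of the algorithm or the flow enters a region of small chemical potential.
The third constructs an explicit contraction metric on this region, which absorbs the cubic terms, and proves \eqref{eq:intro_contraction} and its analogue for the flow.
It also verifies the Fisher--Rao criterion of \cite{ss}.
We then apply these results to stopping rules, to inexact iterations, and to the stability of potentials down to $\varepsilon=0$.

\section{Background}

\subsection{Entropic optimal transport}

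Let $(X,\mu)$ and $(Y,\nu)$ be probability spaces and let $c$ be bounded and measurable.
To each $h\in L^\infty(\nu)$ we associate the \textit{Gibbs coupling}
\begin{align}
\label{eq:gibbs}
\pi_h(dx,dy)=\frac{e^{h(y)-c(x,y)/\varepsilon}}{Z_h(x)}\mu(dx)\nu(dy),\qquad Z_h(x)=\int_Ye^{h-c(x,\cdot)/\varepsilon}d\nu.
\end{align}
Its left marginal is $\mu$, and we denote its right marginal by $\rho$.
If $\rho=\nu$, then $\pi_h$ is the minimizer of \eqref{eq:eot} (Theorem 2.1, \cite{nutz}).
In that case we write $h=h_*$, and the \textit{Schr\"odinger potentials} are $-\varepsilon\log Z_{h_*}$ and $\varepsilon h_*$.

\subsection{The Sinkhorn algorithm and flow}

The Sinkhorn map is
\begin{align}
\label{eq:T}
(Th)(y)=-\log\int_X\frac{e^{-c(x,y)/\varepsilon}}{Z_h(x)}\mu(dx).
\end{align}
We measure the violation of the right constraint by the \textit{chemical potential} $u$ of \cite{ss} and by the density ratio $z$:
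\begin{align}
\label{eq:uz}
u:=\log\frac{d\rho}{d\nu}=h-Th,\qquad z:=e^{-u}=\frac{d\nu}{d\rho}.
\end{align}
The algorithm $h_{t+1}=Th_t$ and the flow $\frac{d}{dt}h_t=Th_t-h_t$ can then both be written as
\begin{align}
\label{eq:dynamics}
\partial h_t=-u_t,
\end{align}
where $\partial$ is the forward difference if $t\in\N$ and the derivative if $t\in[0,\infty)$.

\subsection{Notation}

Suprema and oscillations are essential ones, and $\norm{\cdot}_{\rm TV}$ is the total mass of the variation.
For a function on $Y$, $\norm{g}_p$ is its norm in $L^p(\rho)$, where $\rho$ is the right marginal of the coupling under discussion.
For a function on $X$ it is the norm in $L^p(\mu)$.
We write $\Var(g|x)$ and $\Cov(g,g'|x)$ for moments under $\pi(dy|x)$.
A subscript $t$ refers to the coupling at time $t$.
We set $d'=d/(d-1)$, with $d'=\infty$ if $d=1$.

\subsection{Definitions}

We use the operators of \cite{ss}.

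\begin{definition}[Conditional expectations and Dirichlet form]
For a Gibbs coupling $\pi$, let
\begin{align}
(Qg)(x)=\E_\pi[g|x],\quad (Pf)(y)=\E_\pi[f|y],\quad S=PQ,\quad L=I-S.
\end{align}
The operators $Q:L^p(\rho)\to L^p(\mu)$ and $P:L^p(\mu)\to L^p(\rho)$ are mutually adjoint Markov contractions.
The \textit{Sinkhorn Dirichlet form} is
\begin{align}
\label{eq:dirichlet}
\cE(g,g')=\int_Yg\,Lg'\,d\rho=\int_X\Cov(g,g'|x)\mu(dx),
\end{align}
and we write $\cE(g)=\cE(g,g)=\norm{g}_2^2-\norm{Qg}_2^2$.
\end{definition}

\begin{definition}[Linearized dynamics]
The map $T$ is smooth on $L^\infty(\nu)$ with derivative $S$, and hence is $1$-Lipschitz.
Solutions of \eqref{eq:dynamics} therefore exist for all time and depend smoothly on $h_0$.
Their derivative in a direction $w_0$ solves the \textit{linearized dynamics}
\begin{align}
\label{eq:linear}
\partial w_t=-L_tw_t.
\end{align}
\end{definition}

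For the algorithm, \eqref{eq:linear} reads $w_{t+1}=S_tw_t$.
For the flow it is equivalent to
\begin{align}
\label{eq:duhamel}
w_t=e^{-(t-s)}w_s+\int_s^te^{-(t-r)}S_rw_r\,dr,
\end{align}
and $u_t$ is one of its solutions.
In both cases the solution operator is positive and preserves constants.
Hence $\norm{w_t}_\infty$ and $\osc w_t$ are nonincreasing.

\subsection{Assumptions}

Fix numbers $M\ge1$ and $\tau\ge1$.
We assume the following throughout.

\begin{enumerate}
\item[(A1)] $X$ is a bounded connected open subset of $\R^d$ with Lipschitz boundary, or a closed connected Riemannian manifold of dimension $d$.
The density of $\mu$ lies between $1/M$ and $M$.
\item[(A2)] $c/\varepsilon=a+b$ with $a,b$ measurable.
The function $a$ is $C^2$ in $x$, with second derivatives bounded on $X\times Y$, and
\begin{align}
\label{eq:A2}
|b|\le M,\qquad |a|\le\tau,\qquad|\nabla_xa|\le\tau,\qquad\Delta_xa\le\tau.
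\end{align}
\end{enumerate}

Nothing is assumed about $(Y,\nu)$.
\textbf{The constants $C,\kappa>0$ depend only on $X$ and $M$}, and may change from line to line.
The number $\tau$ will be the relaxation time.
The main cases are as follows.

\begin{itemize}
\item If $c$ has bounded second derivatives in $x$ and $|c|,|\nabla_xc|,\Delta_xc\le\Lambda$, take $b=0$ and $\tau=1+\Lambda/\varepsilon$.
We call this the \textit{smooth case}.
It includes the quadratic cost with $Y\subset\R^d$ bounded.
\item Rougher costs are handled by putting a smoothing error into $b$.
For $c=|x-y|^p$ with $0<p<2$, $Y$ bounded and $\varepsilon\le1$, the choice $\varepsilon a=(|x-y|^2+\varepsilon^{2/p})^{p/2}$ gives $|b|\le1$ and $\tau=O(\varepsilon^{-2/p})$.
\item If $G:X\to X$ moves points by at most $1/\tau$, then $c(G(x),y)$ satisfies (A2) with $M$ replaced by $M+C$.
Its Sinkhorn map is that of the marginals $(G_\#\mu,\nu)$.
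The results thus apply to finite matrices whose rows come from a mesh of size $1/\tau$ and whose columns are arbitrary.
\end{itemize}

We use two standard consequences of (A1); see e.g.\ \cite{evans}.
First, a function with $|\nabla F|\le1$ is $C$-Lipschitz on $X$, and balls of radius $r\le1$ centered in $X$ have $\mu$-measure at least $\kappa r^d$.
Second, a Lipschitz function $F$ with median zero for the volume measure satisfies the Sobolev--Poincar\'e and trace inequality
\begin{align}
\label{eq:W11}
\norm{F}_{L^{d'}(X)}+\int_X|F|\,dx+\int_{\partial X}|F|\le C\int_X|\nabla F|\,dx.
\end{align}

\section{Results}

\subsection{A Sobolev inequality for the Sinkhorn Dirichlet form}

In this subsection $\pi$ is any Gibbs coupling and $g\in L^\infty(\nu)$.
We begin with the smoothing provided by a single conditional expectation.

\begin{lemma}[One-step smoothing]
\label{lem:smoothing}
For every $x\in X$,
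\begin{align}
(Q|g|)(x)\le C\tau^d\norm{g}_1,\qquad \Var(g|x)\le C\tau^d\cE(g).
\end{align}
\end{lemma}
\begin{proof}
Let $x'$ be within distance $1/\tau$ of $x$.
Then $|c(x,y)-c(x',y)|\le C\varepsilon$ for all $y$, so $\pi(dy|x)\le C\pi(dy|x')$ by \eqref{eq:gibbs}.
Hence $Q|g|(x)\le CQ|g|(x')$.
Since $\Var(g|x)=\min_kQ[(g-k)^2](x)$, we also have $\Var(g|x)\le C\Var(g|x')$.
Integrate both bounds over $x'$ in this ball, whose measure is at least $\kappa\tau^{-d}$.
\end{proof}

The generator $L$ is bounded, so $\cE(g)$ cannot control a higher $L^p$ norm of $g$ itself.
The gain of integrability appears after conditioning on $x$.

\begin{theorem}[Sobolev inequality for $\cE$]
\label{thm:sobolev}
For every Gibbs coupling and every $g\in L^\infty(\nu)$,
\begin{align}
\label{eq:sobolev}
\norm{Q\big[(g-\E_\rho[g])^2\big]}_{L^{d'}(\mu)}\le C\tau\,\cE(g).
\end{align}
\end{theorem}
\begin{proof}
For any constant $k$ we have $(\E_\rho[g]-k)^2\le\norm{Q[(g-k)^2]}_{d'}$.
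It is therefore enough to find $k$ such that
\begin{align}
\label{eq:sobolev_k}
\norm{Q[(g-k)^2]}_{d'}\le C\tau\int_X\Var(g|x)\mu(dx).
\end{align}
Replacing $b$ by $0$, with $h$ fixed, changes $\pi(dy|x)$ by a factor between $e^{-2M}$ and $e^{2M}$.
It thus changes both sides of \eqref{eq:sobolev_k} by bounded factors, as does replacing $\mu$ by the normalized volume.
We make both replacements.

Define
\begin{align}
m=\nabla\log Z_h=-Q[\nabla_xa],\qquad\sigma^2=Q\big[|\nabla_xa+m|^2\big].
\end{align}
Thus $|m|\le\tau$, and $\sigma^2$ is the Fisher information of the family $x\mapsto\pi(dy|x)$.
Differentiating once more gives the fluctuation--response identity
\begin{align}
\label{eq:response}
\sigma^2=\nabla\cdot m+Q[\Delta_xa]\le\nabla\cdot m+\tau.
\end{align}

Let $k$ be a median of $Qg$ and put $f=Qg-k$.
Then $\nabla f=-\Cov(g,\nabla_xa|x)$, so $|\nabla f|^2\le\sigma^2\Var(g|x)$.
The function $F=f|f|$ is Lipschitz and has median zero.
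Set $J=\int_X|\nabla F|dx=2\int_X|f||\nabla f|dx<\infty$.
By Cauchy--Schwarz,
\begin{align}
\label{eq:J}
J^2\le C\,\cE(g)\int_Xf^2\sigma^2dx.
\end{align}
We estimate the last integral by \eqref{eq:response}, the divergence theorem for the Lipschitz field $f^2m$, and \eqref{eq:W11}:
\begin{align}
\label{eq:ibp}
\int_Xf^2\sigma^2dx\le\tau\left(\int_X|\nabla(f^2)|dx+\int_{\partial X}f^2+\int_Xf^2dx\right)\le C\tau J.
\end{align}
Together, \eqref{eq:J} and \eqref{eq:ibp} give $J\le C\tau\cE(g)$.
A second use of \eqref{eq:W11} then gives $\norm{f^2}_{d'}\le C\tau\cE(g)$.

Finally, $Q[(g-k)^2]=f^2+\Var(g|\cdot)$.
By Lemma \ref{lem:smoothing},
\begin{align}
\norm{\Var(g|\cdot)}_{d'}\le\norm{\Var(g|\cdot)}_\infty^{1/d}\,\cE(g)^{1-1/d}\le C\tau\cE(g),
\end{align}
which proves \eqref{eq:sobolev_k}.
\end{proof}

\begin{corollary}[Poincar\'e, Nash and Faber--Krahn inequalities]
\label{cor:functional}
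For every Gibbs coupling,
\begin{align}
\label{eq:poincare}
\Var_\rho(g)&\le C\tau\cE(g),\\
\label{eq:nash}
\norm{g}_2^2&\le\cE(g)+C\big(\tau\cE(g)\big)^{\frac{d}{d+1}}\norm{g}_1^{\frac{2}{d+1}}&&\text{if }\E_\rho[g]=0,\\
\label{eq:fk}
\norm{g}_2^2&\le C(1+\tau\alpha^{1/d})\cE(g)&&\text{if }\rho(g\ne0)\le\alpha\le\tfrac12.
\end{align}
\end{corollary}
\begin{proof}
The first follows from \eqref{eq:sobolev} because $\norm{\cdot}_1\le\norm{\cdot}_{d'}$.
For the second, write $\norm{g}_2^2=\cE(g)+\norm{Qg}_2^2$.
By H\"older's and Jensen's inequalities,
\begin{align}
\norm{Qg}_2^2\le\norm{Q[g^2]}_{d'}^{\frac d{d+1}}\norm{g}_1^{\frac2{d+1}},
\end{align}
and \eqref{eq:sobolev} applies.
For the third, $\norm{g}_1^2\le\alpha\norm{g}_2^2$.
Hence $\tilde g=g-\E_\rho[g]$ satisfies $\norm{\tilde g}_2^2\ge\frac12\norm{g}_2^2$ and $\norm{\tilde g}_1^2\le4\alpha\norm{g}_2^2$.
Applying \eqref{eq:nash} to $\tilde g$ gives
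\begin{align}
\tfrac12\norm{g}_2^2\le\cE(g)+C\big(\tau\alpha^{1/d}\cE(g)\big)^{\frac d{d+1}}\norm{g}_2^{\frac2{d+1}},
\end{align}
and Young's inequality concludes the proof.
\end{proof}

\begin{remark}
Theorem \ref{thm:sobolev} controls $Qg$ in $L^{2N/(N-2)}$ with $N=2d$, so it is a Sobolev inequality of dimension $2d$ in the terminology of \cite{bgl}.
Its weakest consequence \eqref{eq:poincare} answers the two questions of \cite{ss} on the Poincar\'e constant.
Variance inequalities of that type, derived from the Pr\'ekopa--Leindler or Brascamp--Lieb inequality on convex sets, appear in \cite{delalande,dm,cdv}, and are glued over more general domains in \cite{klm}.
The $L^1$ Poincar\'e inequality of $\mu$ is used in \cite{kmt} to bound a semi-discrete Hessian, with constants depending on the target.
The closest analogue of \eqref{eq:sobolev} that we know is the Sobolev inequality of Tian and Wang \cite{tianwang} for the linearized Monge--Amp\`ere operator.
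It requires control of the Monge--Amp\`ere measure, which here would be an assumption on $\rho$.
\end{remark}

\subsection{Ultracontractivity}

We now turn energy estimates into pointwise ones.
The next lemma is Nash's argument \cite{nash}, in the time-inhomogeneous form used for example in \cite{scz}.

\begin{lemma}[Heat kernel bound]
\label{lem:nash}
Let $\pi_0,\dots,\pi_n$ be any Gibbs couplings, $n\ge1$, and let $R_j=P_{j+1}Q_j$.
If $\E_{\rho_0}[g]=0$, then
\begin{align}
\norm{R_{n-1}\cdots R_0g}_\infty\le C(\tau/n)^de^{-\kappa n/\tau}\norm{g}_{L^1(\rho_0)}.
\end{align}
\end{lemma}
\begin{proof}
All the couplings have left marginal $\mu$.
Hence $R_j:L^p(\rho_j)\to L^p(\rho_{j+1})$ is a contraction which preserves means.
Let $g_0$ have mean zero and $\norm{g_0}_1\le2$.
Put $g_{j+1}=R_jg_j$ and $V_j=\norm{g_j}_{L^2(\rho_j)}^2$.
Then
\begin{align}
\label{eq:V_step}
V_{j+1}\le\norm{Q_jg_j}_2^2=V_j-\cE_j(g_j).
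\end{align}
By Lemma \ref{lem:smoothing}, $V_1\le\norm{g_1}_\infty\norm{g_1}_1\le C\tau^d$.
So for $j\ge1$ we have $\cE_j(g_j)\le V_j\le C\tau^d$, and hence $\cE_j(g_j)\le C(\tau\cE_j(g_j))^{d/(d+1)}$.
Inequality \eqref{eq:nash} now gives
\begin{align}
\label{eq:nash_used}
\cE_j(g_j)\ge\frac\kappa\tau V_j^{1+1/d}.
\end{align}
By convexity of $V\mapsto V^{-1/d}$, we get $V_{j+1}^{-1/d}\ge V_j^{-1/d}+\kappa/(d\tau)$.
Since $V_1^{-1/d}\ge\kappa/\tau$, it follows that $V_j\le C(\tau/j)^d$.

Let $\tilde R_jg=R_j(g-\E_{\rho_j}[g])$.
We have shown that a product of $j$ consecutive operators $\tilde R$ has norm at most $C(\tau/j)^{d/2}$ from $L^1$ to $L^2$.
The adjoint of $R_j$ is $P_jQ_{j+1}$, which has the same form for the reversed sequence of couplings.
The same bound therefore holds from $L^2$ to $L^\infty$.
By \eqref{eq:V_step} and \eqref{eq:poincare}, the norm from $L^2$ to $L^2$ is at most $e^{-\kappa j/\tau}$.
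For $n\ge3$, split the product into three blocks of length at least $\lfloor n/3\rfloor$.
For $n\le2$, use Lemma \ref{lem:smoothing}.
\end{proof}

For the flow, and for the linearized dynamics, we replace duality by De Giorgi's truncation method \cite{degiorgi}.

\begin{definition}[Dissipative families]
A \textit{truncation} is a function $\phi(r)$ of the form $r-k$, $(r-k)_+$ or $(k-r)_+$, with $k\in\R$.
Along a solution of \eqref{eq:dynamics}, a family $g_t\in L^\infty(\nu)$ is \textit{dissipative} if there are weights $\omega_t:Y\to[\frac12,2]$ such that, for every truncation,
\begin{align}
\label{eq:dissipative}
\partial\int_Y\phi(g_t)^2\omega_t\,d\rho_t\le-\frac18\cE_t(\phi(g_t)).
\end{align}
In continuous time, the integral is required to be $C^1$ in $t$.
\end{definition}

\begin{lemma}[From energy to uniform bounds]
\label{lem:degiorgi}
Let $g_t$ be dissipative.
\begin{enumerate}
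\item[(i)] $\Var_{\rho_t}(g_t)\le4e^{-\kappa t/\tau}\Var_{\rho_0}(g_0)$.
\item[(ii)] Let $k\in\R$, $\delta=8\norm{g_0-k}_{L^2(\rho_0)}$ and $\delta'\ge0$.
Suppose that $w_t$ solves \eqref{eq:linear} and that, for all $t$, $|w_t|\le\delta'$ on the set $\{|g_t-k|\le\delta\}$.
Then
\begin{align}
\norm{w_t}_\infty\le\delta'+e^{-\kappa t}\norm{w_0}_\infty\qquad\text{for }t\ge C\tau.
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The quantity $W(t)=\min_k\int(g_t-k)^2\omega_td\rho_t$ is within a factor $2$ of $\Var_{\rho_t}(g_t)$.
Using \eqref{eq:dissipative} with the minimizing $k$, and then \eqref{eq:poincare}, gives $\partial W\le-\kappa W/\tau$.

(ii) We first show that
\begin{align}
\label{eq:level}
\rho_t(|g_t-k|>\delta)\le e^{-\kappa t}\qquad\text{for }t\ge C\tau.
\end{align}
We may take $k=0$.
If $\delta=0$, then $g_t=0$ by \eqref{eq:dissipative}, so let $\delta>0$.
Set
\begin{align}
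k_j=\delta(1-2^{-j}),\qquad U_j(t)=\int_Y(g_t-k_j)_+^2d\rho_t.
\end{align}
We construct integer times $s_j$ such that
\begin{align}
\label{eq:induction}
U_j(t)\le\delta^216^{-j-1}\qquad\text{for all }t\ge s_j.
\end{align}
We can take $s_0=0$, since \eqref{eq:dissipative} gives $U_0(t)\le4U_0(0)\le\delta^2/16$.
Given \eqref{eq:induction}, Chebyshev's inequality yields
\begin{align}
\label{eq:cheb}
\rho_t(g_t>k_{j+1})\le4^{-j-1}\qquad\text{for all }t\ge s_j.
\end{align}
So \eqref{eq:fk} applies to $(g_t-k_{j+1})_+$ at all these times.
Combining it with \eqref{eq:dissipative} and $U_{j+1}\le U_j$, we obtain
\begin{align}
U_{j+1}(t)\le4\exp\left(-\frac{\kappa(t-s_j)}{1+\tau4^{-j/d}}\right)U_j(s_j).
\end{align}
Thus \eqref{eq:induction} holds for $j+1$ with $s_{j+1}=s_j+\lceil C(1+\tau4^{-j/d})\rceil$.
Summing the geometric series gives $s_j\le C_1(\tau+j)$ for a constant $C_1$.
For $t\ge2C_1\tau$, use \eqref{eq:cheb} with $j=\lfloor t/(2C_1)\rfloor$, and repeat the argument for $-g_t$.
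This proves \eqref{eq:level}.

We have $|w_t|\le\delta'$ outside the set in \eqref{eq:level}, and $|w_t|\le\norm{w_0}_\infty$ on it.
By Lemma \ref{lem:smoothing},
\begin{align}
\norm{S_tw_t}_\infty\le\delta'+C\tau^de^{-\kappa t}\norm{w_0}_\infty\qquad\text{for }t\ge C\tau.
\end{align}
For the algorithm this bounds $w_{t+1}$.
For the flow, insert it in \eqref{eq:duhamel} with $s=t/2$.
In both cases the prefactor $C\tau^d$ is absorbed for $t\ge C\tau$ by decreasing $\kappa$ and increasing $C$.
\end{proof}

\begin{theorem}[Ultracontractivity of Sinkhorn]
\label{thm:ultra}
Let $h_0\in L^\infty(\nu)$.
Along the algorithm, for all $n\ge1$,
\begin{align}
\label{eq:ultra}
\norm{\frac{d\nu}{d\rho_n}-1}_\infty\le C\left(\frac\tau n\right)^de^{-\kappa n/\tau}\norm{\rho_0-\nu}_{\rm TV}.
\end{align}
Along the flow, with $t_0=\log(1+\osc h_0)$,
\begin{align}
\label{eq:ultra_flow}
\norm{u_t}_\infty\le Ce^{-\kappa(t-t_0)/\tau}\qquad\text{for }t\ge t_0+C\tau.
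\end{align}
\end{theorem}
\begin{proof}
For the algorithm, $e^{h_{n+1}}=z_ne^{h_n}$.
With $\zeta_n:=Q_nz_n$, definition \eqref{eq:gibbs} gives
\begin{align}
\label{eq:update}
Z_{h_{n+1}}=\zeta_nZ_{h_n},\qquad\zeta_n(x)\,\pi_{n+1}(dx,dy)=z_n(y)\,\pi_n(dx,dy).
\end{align}
Multiply the second identity by a bounded function $f(x)$ and take right marginals.
Since $z_n\rho_n=\nu=z_{n+1}\rho_{n+1}$, we get
\begin{align}
\label{eq:intertwine}
P_{n+1}(\zeta_nf)=z_{n+1}P_nf.
\end{align}
The case $f=1$ is $z_{n+1}=P_{n+1}Q_nz_n$, a form of the Markov recursion for the marginals in (1.4)--(1.5) of \cite{delmoral}.
Lemma \ref{lem:nash} with $g=z_0-1$ now gives \eqref{eq:ultra}.

For the flow, we first obtain crude bounds.
By \eqref{eq:T} and \eqref{eq:A2}, $\osc Th\le C\tau$ for every $h$.
Since $h_t=e^{-t}h_0+\int_0^te^{-(t-r)}Th_rdr$, we have $\osc h_t\le C\tau$ for $t\ge t_0$.
As $\int e^{u}d\nu=1$, it follows that
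\begin{align}
\label{eq:crude}
\norm{u_t}_\infty\le\osc u_t\le C\tau\qquad\text{for }t\ge t_0.
\end{align}
Next, $\log z_t=-u_t$ solves \eqref{eq:linear}.
By Jensen's inequality, Lemma \ref{lem:smoothing} and $\norm{z_t}_1=1$, we have $S_t\log z_t\le\log(C\tau^d)$.
Using \eqref{eq:duhamel} on $[t_0,t_0+\tau]$, we conclude that $z\le C\tau^d$ at time $t_0+\tau$.

We claim that $z_t$ is dissipative with weight $1$.
Let $\phi$ be a truncation, $F=\phi^2$ and $G(r)=rF'(r)-F(r)$.
From $\partial\rho=\rho\,\partial u$, $\partial z=-z\,\partial u$ and $\partial u=L\log z$, we find
\begin{align}
\frac d{dt}\int_YF(z)d\rho=-\cE(G(z),\log z).
\end{align}
Now $G'(r)=2r\phi'(r)^2$ a.e.
For $r,r'>0$, Cauchy--Schwarz therefore gives
\begin{align}
(G(r)-G(r'))(\log r-\log r')\ge2(\phi(r)-\phi(r'))^2.
\end{align}
Writing the covariance in \eqref{eq:dirichlet} with two independent copies, we get $\cE(G(z),\log z)\ge2\cE(\phi(z))$.
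This proves the claim.

In particular, $V(t)=\norm{z_t-1}_2^2=\Var_{\rho_t}(z_t)$ satisfies $V'\le-2\cE(z)$.
Also $V(t_0+\tau)\le C\tau^d$ and $\norm{z_t-1}_1\le2$.
As in \eqref{eq:nash_used}, we then have $V'\le-\kappa V^{1+1/d}/\tau$ after time $t_0+\tau$, so that $V(t_0+2\tau)\le C$.
By Lemma \ref{lem:degiorgi}(i),
\begin{align}
\delta:=8V(t_0+2\tau+s)^{1/2}\le Ce^{-\kappa s/\tau}.
\end{align}
Let $s\ge C\tau$, so that $\delta\le\frac12$.
Then $|z-1|\le\delta$ implies $|u|\le2\delta$.
Apply Lemma \ref{lem:degiorgi}(ii) from time $t_0+2\tau+s$, with $g=z$, $k=1$ and $w=u$.
With \eqref{eq:crude}, this gives
\begin{align}
\norm{u_{t_0+2\tau+2s}}_\infty\le2\delta+C\tau e^{-\kappa s},
\end{align}
which implies \eqref{eq:ultra_flow}.
\end{proof}

\begin{remark}
Estimate \eqref{eq:ultra} is informative well before the relaxation time.
It gives $\rho_n\ge\kappa\min(1,n/\tau)^d\,\nu$ from any initial condition.
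Every part of the target, however small or isolated, has received this fraction of its mass after $n$ steps.
\end{remark}

\subsection{Global contraction}

To compare two trajectories we must estimate \eqref{eq:linear}, whose reversible measure $\r\rho_t$ varies with time.
Keeping $\rho_t$ comparable to a fixed measure is not enough for heat kernel bounds in general \cite{hk}.
Here, however, the density $z_t$ obeys a diffusion of its own, and its dissipation can pay for the motion of the measure.
We express this through the weight
\begin{align}
\label{eq:weight}
\omega(z)=\frac1{2-z^2},
\end{align}
in the manner of a Bellman function \cite{nt}.

\begin{lemma}[A contraction metric]
\label{lem:metric}
There is a universal $\delta_0\in(0,\frac15]$ with the following property.
If $\norm{z_t-1}_\infty\le\delta_0$ for all $t$ along the algorithm or the flow, then every solution of \eqref{eq:linear} is dissipative with weights $\omega(z_t)$.
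\end{lemma}
\begin{proof}
On $[\frac45,\frac65]$ we have $\frac12\le\omega\le2$.
Let $\phi$ be a truncation and put $v_t=\phi(w_t)$.

Consider first the algorithm.
By Jensen's inequality, $v_{n+1}^2\le(S_nv_n)^2$.
The two functions
\begin{align}
\theta_1(z)=\frac1{\omega(z)-\frac18}=\frac{64}{6+z^2}-8,\qquad\theta_2(z)=\frac{z^2}{\omega(z)}=2z^2-z^4
\end{align}
are positive and concave for $\frac13<z^2<2$.
Hence $(p,z)\mapsto p^2/\theta_i(z)$ is jointly convex on $\R\times[\frac45,\frac65]$.
Put $f=Q_nv_n$ and recall that $\zeta_n=Q_nz_n$.
Jensen's inequality for $Q_n$ and $\theta_1$, together with $\norm{v_n}_2^2=\norm{f}_2^2+\cE_n(v_n)$, gives
\begin{align}
\int_Yv_n^2\,\omega(z_n)d\rho_n\ge\int_Xf^2\omega(\zeta_n)d\mu+\frac18\cE_n(v_n).
\end{align}
Jensen's inequality for $P_{n+1}$ and $\theta_2$, together with \eqref{eq:intertwine}, gives
\begin{align}
\int_Xf^2\omega(\zeta_n)d\mu=\int_X\frac{(\zeta_nf)^2}{\theta_2(\zeta_n)}d\mu
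&\ge\int_Y\frac{(z_{n+1}P_nf)^2}{\theta_2(z_{n+1})}d\rho_{n+1}\\
&=\int_Y(S_nv_n)^2\omega(z_{n+1})d\rho_{n+1}.
\end{align}
These inequalities prove \eqref{eq:dissipative}.

For the flow, Jensen's inequality gives $\partial(v^2)\le-2vLv$ pointwise.
Put $\ell=\log z$ and $\beta=z\omega'(z)-\omega(z)$.
Then $\partial(\omega\rho)=-\beta(L\ell)\rho$, so
\begin{align}
\label{eq:flow_energy}
\frac d{dt}\int_Yv^2\omega\,d\rho\le-2\cE(v\omega,v)-\cE(v^2\beta,\ell).
\end{align}
For two points $y,y'$, write $[v]=v(y)-v(y')$ and $\bar v=\frac12(v(y)+v(y'))$.
Then $\cE(g,g')$ is half the expectation of $[g][g']$ when $y,y'$ are drawn independently from $\pi(dy|x)$ and $x\sim\mu$.
The discrete product rule gives
\begin{align}
\label{eq:twopoint}
2[v\omega][v]+[v^2\beta][\ell]=2\bar\omega[v]^2+2\bar v[v]\big([\omega]+\bar\beta[\ell]\big)+\overline{v^2}\,[\beta][\ell].
\end{align}
At $z=1$ we have $\omega=\beta=1$, $d\omega/d\ell=2$ and $d\beta/d\ell=10$.
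For small $\delta_0$, therefore, $[\beta][\ell]\ge0$, and we may use $\overline{v^2}\ge\bar v^2$.
With $A=[v]$ and $B=\bar v[\ell]$, the right side of \eqref{eq:twopoint} is at least
\begin{align}
\label{eq:quadratic}
2A^2+6AB+10B^2-O(\delta_0)(A^2+B^2),
\end{align}
where the implied constant is universal.
The form $A^2+6AB+10B^2=(A+3B)^2+B^2$ is positive definite, so \eqref{eq:quadratic} is at least $A^2$ for small $\delta_0$.
The right side of \eqref{eq:flow_energy} is then at most $-\cE(v)$.
\end{proof}

\begin{remark}
With the constant weight $1$, the last term of \eqref{eq:flow_energy} is $-\cE(v^2,u)$.
For $v=u-\E_\rho[u]$, this is the cubic term whose sign is assumed in Corollary 2 of \cite{ss}.
The convexity of \eqref{eq:weight} supplies the term $10B^2$ which controls it.
\end{remark}

We can now prove the main result.

\begin{theorem}[Global contraction in Hilbert's metric]
\label{thm:main}
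Assume {\rm(A1)} and {\rm(A2)}, and let $\nu$ be arbitrary.
Any two solutions $h_t,h_t'\in L^\infty(\nu)$ of the Sinkhorn algorithm, or of the Sinkhorn flow, satisfy
\begin{align}
\label{eq:main}
\osc(h_t-h_t')\le Ce^{-\kappa(t-t_0)/\tau}\osc(h_0-h_0')\qquad\text{for all }t\ge0.
\end{align}
Here $t_0=0$ for the algorithm, and $t_0=\log(1+\max(\osc h_0,\osc h_0'))$ for the flow.
The constants depend only on $X$ and $M$.
\end{theorem}
\begin{proof}
For $\theta\in[0,1]$, let $h_t^\theta$ be the solution started at $(1-\theta)h_0+\theta h_0'$.
Its derivative $w_t$ in $\theta$ solves \eqref{eq:linear} along $h_t^\theta$, with $w_0=h_0'-h_0$.
After integration in $\theta$, it suffices to bound $\osc w_t$ by the right side of \eqref{eq:main}.

By Theorem \ref{thm:ultra} and the convexity of $\osc$, there is a time $t_1\le t_0+C\tau$ after which $\norm{z_t-1}_\infty\le\delta_0$.
By Lemma \ref{lem:metric}, $w_t$ is dissipative from that time on.
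Let $s\ge C\tau$, an integer in the case of the algorithm, and let $k$ be the mean of $w_{t_1+s}$ under $\rho_{t_1+s}$.
Lemma \ref{lem:degiorgi}(i) and the monotonicity of $\osc w_t$ give
\begin{align}
\norm{w_{t_1+s}-k}_2\le2e^{-\kappa s/\tau}\osc w_0,\qquad\norm{w_{t_1+s}-k}_\infty\le\osc w_0.
\end{align}
Apply Lemma \ref{lem:degiorgi}(ii) from time $t_1+s$, to the family $g=w$ and the solution $w-k$, with $\delta'=\delta$.
We obtain
\begin{align}
\norm{w_{t_1+2s}-k}_\infty\le\big(16e^{-\kappa s/\tau}+e^{-\kappa s}\big)\osc w_0.
\end{align}
Since $\tau\ge1$, this is the required bound at the times $t_1+2s$.
All other times are covered by the monotonicity of $\osc w_t$, after increasing $C$.
\end{proof}

For the flow, the delay $t_0$ can be absorbed in $C$ whenever the initial oscillations are at most $e^\tau$.
Theorem \ref{thm:main} also recovers the existence and uniqueness of $h_*$ up to constants.
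Indeed, a power of $T$ is a strict contraction of $L^\infty(\nu)/\R$, and a constant chemical potential must vanish.

\begin{remark}[The rate is optimal for every target]
Let $c=\frac12|x-y|^2$ with $Y\subset\R^d$ bounded, let $\varepsilon\le1$, and suppose $\nu$ is not a point mass.
Then $\sigma^2=\varepsilon^{-2}\sum_i\Var(y_i|x)$, and integrating \eqref{eq:response} gives $\sum_i\cE(y_i)\le C\varepsilon^2\tau=O(\varepsilon)$.
At $h_*$, some nonzero centered coordinate $g$ thus has $\cE(g)=\lambda\norm{g}_2^2$ with $\lambda=O(\varepsilon)$.
By the spectral theorem and Jensen's inequality,
\begin{align}
\norm{g}_1\osc(S^ng)\ge\int_Yg\,S^ng\,d\nu\ge(1-\lambda)^n\norm{g}_2^2.
\end{align}
The same holds for $e^{-tL}$ with $e^{-\lambda t}$.
These operators are the derivatives of the two dynamics at $h_*$, so the exponential rate in \eqref{eq:main} cannot exceed $O(\varepsilon)$.
\end{remark}

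\begin{remark}[The dimension is optimal]
\label{rem:corner}
Let $\mu$ be uniform on $(0,1)^d$, let $c=-x\cdot y$, and let $Y=\{0,y_*\}$ with $y_*=-(1,\dots,1)$.
For $\varepsilon\le r\ll1$, choose $h$ so that
\begin{align}
\frac{\pi(y_*|x)}{\pi(0|x)}=\exp\left(\frac{r-\sum_ix_i}{\varepsilon}\right),
\end{align}
and let $g$ be the indicator of $y_*$.
Then $\E_\rho[g]\asymp r^d$.
Also $\Var(g|x)\le e^{-|r-\sum_ix_i|/\varepsilon}$, so $\cE(g)\le C\varepsilon r^{d-1}$.
The $L^p$ norm of $Q[(g-\E_\rho[g])^2]$ is at least $\kappa r^{d/p}$.
Letting $r\to0$ shows that $d'$ cannot be increased in \eqref{eq:sobolev}.

Now take this $\rho$ as the target.
The centered $g$ is an eigenfunction of $S$ with eigenvalue at least $1-C\varepsilon/r$, and the ratio of its $L^\infty$ and $L^1$ norms is of order $r^{-d}$.
Linearize at equilibrium and take $r$ to be a large constant multiple of $n\varepsilon$.
This shows that the factor $(\tau/n)^d$ in \eqref{eq:ultra} is attained, up to constants, for $1\le n\ll\tau$.
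\end{remark}

We finally return to the Fisher--Rao metric.
A variation $w$ of $h$ changes $\log\pi$ by $\xi=w-Qw$, so its squared Fisher--Rao length is $\E_\pi[\xi^2]=\cE(w)$.
The next result verifies the coercivity hypothesis of Theorem 1 of \cite{ss} in these directions, after an initial transient.

\begin{corollary}[Contraction in Fisher--Rao]
\label{cor:fr}
Let $w_t$ solve \eqref{eq:linear} along the flow, and let $t_0=\log(1+\osc h_0)$.
Then
\begin{align}
\label{eq:fr}
\frac d{dt}\cE_t(w_t)\le-\frac\kappa\tau\cE_t(w_t)
\end{align}
for $t\ge t_0+C\tau\log(2\tau)$.
If $X\subset\R^d$ is convex, $\mu$ is log-concave and $c=\frac12|x-y|^2$, then \eqref{eq:fr} holds for $t\ge t_0+C\tau$.
\end{corollary}
\begin{proof}
Differentiating $\Var(w|x)$ gives, as in \cite{ss},
\begin{align}
\frac d{dt}\cE(w)=-2\norm{Lw}_2^2-\E_\pi[\xi^2(u-Qu)].
\end{align}
By Cauchy--Schwarz and \eqref{eq:poincare}, $\norm{Lw}_2^2\ge\kappa\cE(w)/\tau$.
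The cubic term has absolute value at most $\cE(w)\osc u$.
By \eqref{eq:ultra_flow}, $\osc u_t\le\kappa/\tau$ for $t\ge t_0+C\tau\log(2\tau)$, which proves the first statement.

For the second, let $u_s$ and $\rho_s$ be associated with $h+sw$.
For fixed $y$, the density in \eqref{eq:gibbs} is jointly log-concave in $(x,s)$, because the terms $|x|^2$ cancel and a log-Laplace transform is convex.
By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave, $G:=-\partial_s^2u_s|_{s=0}\ge0$.
At $s=0$ we have $\partial_s^2\rho_s=((Lw)^2-G)\rho$.
This measure has total mass zero, so $\int Gd\rho=\norm{Lw}_2^2$.
Holding $u=u_0$ fixed, we obtain
\begin{align}
\big|\E_\pi[\xi^2(u-Qu)]\big|=\left|\partial_s^2\big|_{s=0}\int_Yu\,d\rho_s\right|\le\norm{Lw}_2^2\osc u.
\end{align}
It now suffices that $\osc u_t\le1$, which holds for $t\ge t_0+C\tau$.
\end{proof}

\section{Applications}

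The Schr\"odinger potentials are measured in units of $\varepsilon h$.
In the smooth case $\varepsilon\tau=\varepsilon+\Lambda$, so a bound of order $\tau$ on $h$ is a bound on the potentials which is uniform as $\varepsilon\to0$.
Any prefactor in \eqref{eq:main} that grew with $\tau$ would destroy this uniformity.

\begin{example}[Certified stopping]
Apply \eqref{eq:main} to $h$ and $Th$, and sum over $n$.
For every $h$, this gives
\begin{align}
\label{eq:certificate}
\osc(h-h_*)\le\sum_{n\ge0}\osc(T^nh-T^{n+1}h)\le C\tau\osc u.
\end{align}
The right side involves only the residual which the algorithm computes at each step.
In the smooth case, a relative marginal error $q\le\frac12$ therefore certifies the potential to uniform accuracy $C(\varepsilon+\Lambda)q$, up to an additive constant.
There is also an \textit{a priori} count.
Since $\osc(h_1-h_*)\le C\tau$, accuracy $q$ in the potential is reached within $C\tau\log(2+\varepsilon\tau/q)$ steps from any initial condition.
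This gives a rigorous counterpart, at unit step size, of the stopping heuristic in \cite{ss}.
\end{example}

\begin{example}[Inexact iterations and perturbed marginals]
Suppose that $\osc(\tilde h_{n+1}-T\tilde h_n)\le\eta$ for all $n$.
Write $\tilde h_n-T^n\tilde h_0$ as the sum of $T^{n-j}\tilde h_j-T^{n-j}T\tilde h_{j-1}$ over $1\le j\le n$.
Then \eqref{eq:main} gives
\begin{align}
\label{eq:robust}
\sup_n\osc(\tilde h_n-T^n\tilde h_0)\le C\tau\eta.
\end{align}
For instance, let $T'$ be the Sinkhorn map of marginals $\mu',\nu'$ which are equivalent to $\mu,\nu$.
Then $Z_h'/Z_h=Q[d\nu'/d\nu]$ and $e^{Th-T'h}=P[(d\mu'/d\mu)Z_h/Z_h']$.
Hence, for every $h$,
\begin{align}
\label{eq:eta}
\osc(T'h-Th)\le\eta:=\osc\log\frac{d\mu'}{d\mu}+\osc\log\frac{d\nu'}{d\nu}.
\end{align}
In the smooth case, the iterates $\varepsilon h_n$ are thus Lipschitz functions of the marginals in Hilbert's metric, uniformly in $n$ and in $\varepsilon\le1$.
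\end{example}

For the solution itself we can also allow targets with different supports.
Write $f_{\mu,\nu}=-\varepsilon\log Z_{h_*}$ for the left Schr\"odinger potential.

\begin{corollary}[Stability down to zero temperature]
\label{cor:stability}
If $\eta$ in \eqref{eq:eta} is finite, then
\begin{align}
\label{eq:lipschitz}
\osc(f_{\mu,\nu}-f_{\mu',\nu'})\le C\varepsilon\tau\,\eta.
\end{align}
If $d\ge2$, then for any two probability measures $\nu,\nu'$ on $Y$,
\begin{align}
\label{eq:holder}
\osc(f_{\mu,\nu}-f_{\mu,\nu'})\le C\varepsilon\tau\norm{\nu-\nu'}_{\rm TV}^{1/d}.
\end{align}
In the smooth case, if $Y$ is a compact metric space and $c$ is continuous on $\overline X\times Y$, both bounds hold for the Lipschitz Kantorovich potentials of the unregularized problem, with $\Lambda$ in place of $\varepsilon\tau$.
\end{corollary}
\begin{proof}
Let $h_*'$ be the fixed point of $T'$.
By \eqref{eq:certificate} and \eqref{eq:eta}, $\osc(h_*'-h_*)\le C\tau\eta$.
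The left side of \eqref{eq:lipschitz} is at most $\varepsilon(\osc(h_*'-h_*)+\eta)$, which proves the first bound.

For \eqref{eq:holder}, put $D=\norm{\nu-\nu'}_{\rm TV}$ and suppose first that $|d\nu'/d\nu-1|\le\frac12$.
Run the algorithm with target $\nu'$ from $h_0=h_*-\log(d\nu'/d\nu)$.
Its initial coupling is the solution for $\nu$, so $z_0=d\nu'/d\nu$.
All the later $z_n$ and $\zeta_n$ are averages of $z_0$ and lie in $[\frac12,\frac32]$.
By \eqref{eq:update}, Lemma \ref{lem:smoothing} and \eqref{eq:ultra},
\begin{align}
\osc(f_{\mu,\nu}-f_{\mu,\nu'})\le4\varepsilon\sum_{n\ge0}\norm{\zeta_n-1}_\infty
\le C\varepsilon\sum_{n\ge1}\min\left(1,\frac{\tau^dD}{n^d}\right)\le C\varepsilon\tau D^{1/d}.
\end{align}

In general, let $\nu_j=(1-2^{-j})\nu+2^{-j}\nu'$ for $j\ge1$.
Then $|d\nu_{j+1}/d\nu_j-1|\le\frac12$ and $\norm{\nu_{j+1}-\nu_j}_{\rm TV}=2^{-j-1}D$.
Summing gives $\osc(f_{\mu,\nu_1}-f_{\mu,\nu_j})\le C\varepsilon\tau D^{1/d}$ for every $j$.
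To pass to the limit, extend the fixed point $h_*$ for $\nu$ to all of $Y$ by \eqref{eq:T}.
It is bounded, so its partition function for $\nu_j$ converges uniformly to that for $\nu$.
Its chemical potential for $\nu_j$ therefore tends uniformly to zero.
By \eqref{eq:certificate}, $\osc(f_{\mu,\nu_j}-f_{\mu,\nu})\to0$.
This compares $\nu$ with the midpoint $\nu_1$.
Exchanging $\nu$ and $\nu'$ completes the proof of \eqref{eq:holder}.

In the smooth case, the potentials $f_{\mu,\nu}$ have gradient bounded by $\Lambda$.
For continuous integrable costs, every sequence $\varepsilon\to0$ has a subsequence along which normalized Schr\"odinger potentials converge in $L^1$ to Kantorovich potentials \cite{nw}.
By the gradient bound, the convergence is uniform on $X$.
A Lipschitz Kantorovich potential $f$ is unique up to a constant, since $\nabla f(x)=\nabla_xc(x,y)$ almost everywhere for a fixed optimal plan and $X$ is connected.
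Letting $\varepsilon\to0$ gives the last statement.
\end{proof}

The exponent in \eqref{eq:holder} is optimal.
In the example of Remark \ref{rem:corner} at $\varepsilon=0$, moving mass $r^d/d!$ from $0$ to $y_*$ changes the potential by $r$.
Corollary \ref{cor:stability} complements the $L^2$ estimates of \cite{dm,klm}, which are H\"older in a Wasserstein distance between the targets.
Unlike the semi-discrete uniform estimate of \cite{bk}, it involves neither the number of atoms nor their smallest mass.

\section{Discussion}

Birkhoff's bound examines a single iteration, in which distant points interact with exponentially small weight.
The diffusion picture of \cite{ss} allows many iterations to be treated together, so that information can travel through the domain of $\mu$.
Theorem \ref{thm:sobolev} shows that no choice of the other marginal can obstruct this.
The worst case is an interface of width $\varepsilon$ between two atoms, as in Remark \ref{rem:corner}.
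A region of diameter $r$ then relaxes in time $r/\varepsilon$, compared with $r^2/\varepsilon$ for ordinary diffusion.
This is why the effective dimension is $2d$.

Some hypothesis such as (A1) is needed.
For two points on each side, with equal masses, zero diagonal cost and off-diagonal cost $1$, the linearized iteration has eigenvalue $\tanh^2(1/(2\varepsilon))$.
The exponential order of the classical bound is then correct.

Three questions remain.
Our constants depend on the domain and on the density bound, and we have not tracked their growth with $d$.
Sources with unbounded support, such as a Gaussian, do not satisfy \eqref{eq:W11} and may require a weighted form of Hilbert's metric.
Finally, we do not know whether the factor $\log(2\tau)$ in Corollary \ref{cor:fr} can be removed without convexity.

\begin{thebibliography}{99}

\bibitem{degiorgi} E. De Giorgi. Sulla differenziabilit\`a e l'analiticit\`a delle estremali degli integrali multipli regolari. \textit{Mem. Accad. Sci. Torino} (3), 3:25--43, 1957.

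\bibitem{nash} J. Nash. Continuity of solutions of parabolic and elliptic equations. \textit{Amer. J. Math.}, 80:931--954, 1958.

\bibitem{cuturi} M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. In \textit{NIPS}, 2292--2300, 2013.

\bibitem{nutz} M. Nutz. \textit{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2022.

\bibitem{birkhoff} G. Birkhoff. Extensions of Jentzsch's theorem. \textit{Trans. Amer. Math. Soc.}, 85:219--227, 1957.

\bibitem{franklin} J. Franklin and J. Lorenz. On the scaling of multidimensional matrices. \textit{Linear Algebra Appl.}, 114/115:717--735, 1989.

\bibitem{cgp} Y. Chen, T. Georgiou, and M. Pavon. Entropic and displacement interpolation: a computational approach using the Hilbert metric. \textit{SIAM J. Appl. Math.}, 76:2375--2396, 2016.

\bibitem{eckstein} S. Eckstein. Hilbert's projective metric for functions of bounded growth and exponential convergence of Sinkhorn's algorithm. \textit{Probab. Theory Related Fields}, 2025.

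\bibitem{lohmiller} W. Lohmiller and J.-J. Slotine. On contraction analysis for non-linear systems. \textit{Automatica}, 34:683--696, 1998.

\bibitem{carlier} G. Carlier and M. Laborde. A differential approach to the multi-marginal Schr\"odinger system. \textit{SIAM J. Math. Anal.}, 52:709--717, 2020.

\bibitem{ddd} G. Deligiannidis, V. De Bortoli, and A. Doucet. Quantitative uniform stability of the iterative proportional fitting procedure. \textit{Ann. Appl. Probab.}, 34:501--516, 2024.

\bibitem{cdv} L. Chizat, A. Delalande, and T. Va\v{s}kevi\v{c}ius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202.

\bibitem{ccgt} A. Chiarini, G. Conforti, G. Greco, and L. Tamanini. A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235.

\bibitem{delmoral} P. Del Moral. A contraction theory for Sinkhorn and Schr\"odinger bridges via log-Sobolev inequalities. arXiv:2503.15963.

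\bibitem{dmj} P. Del Moral and A. Jasra. New trends in the stability of Sinkhorn semigroups. arXiv:2601.12633.

\bibitem{berman} R. Berman. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge--Amp\`ere equations. \textit{Numer. Math.}, 145:771--836, 2020.

\bibitem{ss} A. Srinivasan and J.-J. Slotine. Thermodynamic structure of the Sinkhorn flow. arXiv:2510.12639, version of January 2026.

\bibitem{karimi} M. R. Karimi, Y.-P. Hsieh, and A. Krause. Sinkhorn flow as mirror flow: a continuous-time framework for generalizing the Sinkhorn algorithm. In \textit{AISTATS}, 4186--4194, 2024.

\bibitem{evans} L. C. Evans and R. F. Gariepy. \textit{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux. \textit{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{delalande} A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. In \textit{AISTATS}, 2022.

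\bibitem{dm} A. Delalande and Q. M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \textit{Duke Math. J.}, 172:3321--3357, 2023.

\bibitem{klm} J. Kitagawa, C. Letrouit, and Q. M\'erigot. Stability of optimal transport maps on Riemannian manifolds. arXiv:2504.05412.

\bibitem{kmt} J. Kitagawa, Q. M\'erigot, and B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. \textit{J. Eur. Math. Soc.}, 21:2603--2651, 2019.

\bibitem{tianwang} G.-J. Tian and X.-J. Wang. A class of Sobolev type inequalities. \textit{Methods Appl. Anal.}, 15:263--276, 2008.

\bibitem{scz} L. Saloff-Coste and J. Z\'u\~niga. Merging for inhomogeneous finite Markov chains, part II: Nash and log-Sobolev inequalities. \textit{Ann. Probab.}, 39:1161--1203, 2011.

\bibitem{hk} R. Huang and T. Kumagai. Stability and instability of Gaussian heat kernel estimates for random walks among time-dependent conductances. \textit{Electron. Commun. Probab.}, 21, 2016.

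\bibitem{nt} F. Nazarov and S. Treil. The hunt for a Bellman function. \textit{Algebra i Analiz}, 8(5):32--162, 1996.

\bibitem{nw} M. Nutz and J. Wiesel. Entropic optimal transport: convergence of potentials. \textit{Probab. Theory Related Fields}, 184:401--424, 2022.

\bibitem{bk} M. Bansil and J. Kitagawa. Quantitative stability in the geometry of semi-discrete optimal transport. \textit{Int. Math. Res. Not.}, 2022.

\end{thebibliography}

\end{document}
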